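# Learning the shrinkage rule for multiple covariance matrices: statistical and computational limits

Claude

*Autonomous unpublished manuscript*

**Abstract**
We study the joint estimation of $G$ normal covariance matrices of dimension $p$, each observed with $n$ degrees of freedom, when the shrinkage rule itself is learned from the groups. The benchmark is the best rule that applies one completely positive map to every sample covariance matrix and adds a common target. This family has order $p^4$ parameters. Under the Stein loss, with $p/n\le\gamma<1$, $n\ge p+8$ and covariance matrices comparable to one another, a tuning-free convex program has regret $O(\sqrt{p/(nG)})$ per coordinate. This rate is minimax for large $p$ when $n/p\le G\le p^5/n$. Under the Frobenius loss, with eigenvalues bounded above and below, doubly substochastic maps and any $n\ge2$, there are two thresholds. The worst-case regret can be made to vanish when $nG\gg p\log^3p$, but not when $nG\le p$. A convex program makes it vanish when $nG\gg p$ and $n^2G\gg p^2$, whereas every polynomial estimator of degree $D$ fails when $n^2G\le cp^2/D^6$.

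**Keywords** Completely positive map · Covariance matrices · Joint estimation · Low-degree polynomials · Minimax regret · Stein loss function

## 1 Introduction

When the same variables are measured in many tissues, subjects or classes, each group has its own covariance matrix, and often too few observations to estimate it. The matrices usually have something in common, but the statistician seldom knows what. They may be close to each other. They may also be far apart and yet share eigenvectors, a block structure or a Kronecker factor. We ask how many groups are needed to find out from the data how they should be combined.

One line of work fixes the shared structure in advance. Examples are common principal components (Flury 1984), common Cholesky factors (Pourahmadi et al. 2007), shared sparsity (Danaher et al. 2014) and shared subspaces (Franks and Hoff 2019). Agterberg (2026) gave statistical and computational limits for common low-rank subspaces. A second line combines the sample covariance matrices linearly (Friedman 1989; Soloveychik and Wiesel 2016; Raninen and Ollila 2021; Raninen et al. 2022). Let $W_1,\dots,W_G$ be independent sample covariance matrices with $nW_g\sim W_p(n,\Sigma_g)$, and let $\overline W$ be their average. Hu et al. (2021) considered

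$$\widehat\Sigma_g=\alpha W_g+(1-\alpha)\overline W. \tag{1}$$

They chose $\alpha$ from an estimate of the risk, and proved that this choice is consistent for the best $\alpha$ as $G\to\infty$ with $p$ and $n>p+3$ fixed. Such methods need no structural assumption. However, they can miss even an exact structure, as we show in Sect. 3.

In this paper we keep the principle of minimizing an estimated risk across groups, and apply it to all rules of the form

$$\widehat\Sigma_g=\delta(W_g)=\Phi(W_g)+B,\qquad \Phi(W)=\sum_aK_aWK_a^T,\quad B\succeq0, \tag{2}$$

where the $K_a$ are finitely many real $p\times p$ matrices. The maps $\Phi$ are called completely positive. The family contains (1), matrix-valued shrinkage intensities, and tapering by a correlation matrix in any basis. It also contains the estimators one would use if common principal components, common Cholesky factors or a shared subspace were known exactly.

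Under the Stein loss we determine the minimax rate of the regret relative to this family. For comparable covariance matrices and $p/n\to\gamma\in(0,1)$, the regret vanishes however slowly $G$ grows. Under the Frobenius loss we allow $n$ to be much smaller than $p$, for a natural subfamily of (2) and bounded eigenvalues. Up to logarithms, the statistical requirement is then that the number of observations, $nG$, exceed $p$. Our convex program also needs the number of within-group pairs, of order $n^2G$, to exceed $p^2$. We prove that low-degree polynomial estimators cannot avoid this second requirement.

Several related ideas come from elsewhere. Kadri et al. (2020) fitted completely positive maps in supervised regression, where the target matrices are observed. Slawski et al. (2015) showed that a semidefinite constraint can replace a penalty, and Peng and Wei (2007) optimized over doubly stochastic matrices for clustering. For one covariance matrix, averaging over a known group was studied by Andersson (1975) and Shah and Chandrasekaran (2012), and shrinkage towards such an average, with group selection, by Thornton (2026). Maehara and Murota (2011) computed common block structures from approximately commuting matrices. We know of no earlier regret bound for (2). The probabilistic tools are credited where they are used.

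Section 2 defines the estimators and states the main results. Section 3 compares the estimators with existing methods, and Sect. 4 discusses limitations. The proofs are in Sect. 5.

## 2 Joint estimation by completely positive shrinkage

Throughout, $p\ge2$ and $\Sigma_g\succ0$. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbb S$ for the symmetric $p\times p$ matrices. The positive constants $C$ and $c$ may change from line to line.

The Choi matrix $J=\sum_a\mathrm{vec}(K_a)\mathrm{vec}(K_a)^T$ satisfies

$$\mathrm{tr}\{\Phi(X)Y\}=\mathrm{tr}\{J(X\otimes Y)\}\quad(X,Y\in\mathbb S),\qquad \mathrm{tr}\,J=\mathrm{tr}\,\Phi(I), \tag{3}$$

and every $J\succeq0$ arises in this way (Choi 1975). Hence the rules (2) form a closed convex cone $\mathcal C$, parametrized linearly by $J\succeq0$ and $B\succeq0$.

We use the Stein and Frobenius losses per coordinate,

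$$L_S(\widehat\Sigma)=\frac1{pG}\sum_g\big\{\mathrm{tr}(\widehat\Sigma_g\Sigma_g^{-1})-\log\det(\widehat\Sigma_g\Sigma_g^{-1})-p\big\},\qquad L_F(\widehat\Sigma)=\frac1{pG}\sum_g\|\widehat\Sigma_g-\Sigma_g\|_F^2 .$$

For either loss, $L(\delta)$ is the loss of $(\delta(W_1),\dots,\delta(W_G))$. The regret of an arbitrary estimator relative to a class $\mathcal D$ of rules is

$$\mathrm{Reg}(\widehat\Sigma;\mathcal D)=EL(\widehat\Sigma)-\inf_{\delta\in\mathcal D}EL(\delta).$$

The competing rule may thus depend on all the true covariance matrices.

### 2.1 Optimal estimation under the Stein loss function

Let $r=n-p-1$, and define

$$\widehat\ell(\delta)=\frac r{nG}\sum_g\mathrm{tr}\{W_g^{-1}\delta(W_g)\}+\frac1n\sum_a\big\{(\mathrm{tr}K_a)^2+\mathrm{tr}(K_a^2)\big\},$$

$$\widehat R_S(\delta)=\frac1p\Big\{\widehat\ell(\delta)-\frac1G\sum_g\log\det\delta(W_g)\Big\}.$$

The sum over $a$ is twice the trace of $\Phi$ as an operator on $\mathbb S$, so $\widehat\ell$ is linear in $\delta$.

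**Theorem 1** *Let $n\ge p+3$.*

(a) *For each fixed $\delta\in\mathcal C$ with finite risk, $\widehat R_S(\delta)$ is unbiased for $EL_S(\delta)$, up to an additive constant that does not depend on $\delta$.*

(b) *Almost surely, $\widehat R_S$ is convex and has a minimizer $\widehat\delta_S$ in $\mathcal C$. The estimates $\widehat\delta_S(W_g)$ are unique and positive definite. They are equivariant under $(W_g)\mapsto(TW_gT^T)$ for every invertible $T$.*

Computing $\widehat\delta_S$ is a determinant maximization problem with $O(p^4)$ variables and no tuning parameter.

Let $\mathcal P(\kappa)$ be the set of tuples $(\Sigma_1,\dots,\Sigma_G)$ for which there are $\Sigma_0\succ0$ and numbers $0<a_g\le1\le b_g$ with

$$a_g\Sigma_0\preceq\Sigma_g\preceq b_g\Sigma_0,\qquad \frac1G\sum_g(b_g/a_g)^2\le\kappa^2 .$$

The matrix $\Sigma_0$ is unrestricted, and the estimator uses neither $\Sigma_0$ nor $\kappa$.

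**Theorem 2** *Let $n\ge p+8$ and $p/n\le\gamma<1$. For every $G$ and every tuple in $\mathcal P(\kappa)$,*

$$E\Big\{L_S(\widehat\delta_S)-\min_{\delta\in\mathcal C}L_S(\delta)\Big\}\le C_\gamma\,\kappa^2\sqrt{\frac p{nG}},$$

*where $C_\gamma$ depends only on $\gamma$.*

Theorems 1 and 2 are proved in Sects. 5.1 and 5.2. The minimum in Theorem 2 is inside the expectation. The theorem therefore bounds the regret, and it also covers competing rules chosen from the data, such as (1) with any estimate of $\alpha$.

The next theorem shows that the rate cannot be improved. It also explains the choice of $\mathcal C$. Let $\mathcal C_+$ be the larger class in which $\Phi$ is any linear map that preserves positive semidefiniteness.

**Theorem 3** *For each $\kappa>1$ there are $c>0$ and $p_0$ such that, if $p\ge p_0$ and $p\le n\le p^3$, every estimator $\widehat\Sigma$ satisfies*

(a) $\sup_{\mathcal P(\kappa)}\mathrm{Reg}_S(\widehat\Sigma;\mathcal C)\ge c\min\{p/n,\sqrt{p/(nG)}\}$ *when $G\le p^5/n$, and*

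(b) $\sup_{\mathcal P(\kappa)}\mathrm{Reg}_S(\widehat\Sigma;\mathcal C_+)\ge c\,p/n$ *when $G\le p$.*

The proof is in Sect. 5.3. For large $p$, under the conditions of Theorem 2, the minimax regret relative to $\mathcal C$ is therefore of exact order $\sqrt{p/(nG)}$ throughout $n/p\le G\le p^5/n$. Relative to $\mathcal C_+$, even $p$ groups leave a regret of the same order as the whole risk of the sample covariance matrices.

### 2.2 Two thresholds under the Frobenius loss function

We now allow any $n\ge2$, so the $W_g$ may be singular. Let $\mathcal C_0$ consist of the rules (2) in which $\Phi$ is doubly substochastic, that is,

$$\sum_aK_aK_a^T\preceq I,\qquad\sum_aK_a^TK_a\preceq I .$$

This class contains (1) for $0\le\alpha\le1$, tapering in any orthonormal basis, and averaging over any compact group of orthogonal matrices. Define

$$u(\Phi,W)=\frac n{(n-1)(n+2)}\sum_a\big\{(n+1)\mathrm{tr}(K_aWK_a^TW)-(\mathrm{tr}K_aW)^2-\mathrm{tr}(K_aWK_aW)\big\},$$

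$$\widehat R_F(\delta)=\frac1{pG}\sum_g\big\{\|\delta(W_g)\|_F^2-2\,\mathrm{tr}(BW_g)-2u(\Phi,W_g)\big\}.$$

Let $\widehat\delta_F$ minimize $\widehat R_F$ over $\mathcal C_0$. This is a convex quadratic problem in $(J,B)$ with semidefinite constraints.

**Theorem 4** *Let $n\ge2$ and $\Sigma_g\preceq\lambda I$ for all $g$. With an absolute constant $C$,*

$$E\Big\{L_F(\widehat\delta_F)-\min_{\delta\in\mathcal C_0}L_F(\delta)\Big\}\le C\lambda^2(\eta+\eta^2),\qquad \eta^2=\frac p{nG}+\frac{p^2}{n^2G}.$$

The second term of $\eta^2$ dominates when $n<p$. It is not statistically necessary. Let $\mathcal Q(\lambda)$ be the set of tuples with $I\preceq\Sigma_g\preceq\lambda I$ for all $g$.

**Theorem 5** *Let $n\ge2$ and $\lambda\ge3$.*

(a) *There is an estimator $\widetilde\Sigma$, depending on $\lambda$, such that*
$$\sup_{\mathcal Q(\lambda)}\mathrm{Reg}_F(\widetilde\Sigma;\mathcal C_0)\le C_\lambda\Big(\frac{p\log^3p}{nG}\Big)^{1/6}.$$

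(b) *There are absolute constants $c>0$ and $p_0$ such that, if $p\ge p_0$ and $nG\le p$, every estimator has $\sup_{\mathcal Q(\lambda)}\mathrm{Reg}_F(\widehat\Sigma;\mathcal C_0)\ge c$.*

The estimator in part (a) searches an exponentially large set. The next result indicates that the second term of $\eta^2$ is a computational cost.

**Theorem 6** *There is an absolute constant $c>0$ with the following property. Let $n\ge2$, $D\ge1$ and $n^2G\le cp^2/D^6$. If all entries of $\widehat\Sigma_1,\dots,\widehat\Sigma_G$ are polynomials of degree at most $D$ in the entries of $W_1,\dots,W_G$, then*

$$\sup_{\mathcal Q(3)}\mathrm{Reg}_F(\widehat\Sigma;\mathcal C_0)\ge c .$$

Theorems 4 to 6 are proved in Sects. 5.4 to 5.6. For fixed $n$, they say that about $p$ groups are necessary and sufficient in principle. The convex program succeeds once $G\gg p^2$, and polynomials of polylogarithmic degree need $p^2$ groups up to logarithms. Failure of such polynomials is a standard form of evidence for computational hardness (Schramm and Wein 2022). It is not a proof that all efficient algorithms fail.

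## 3 Comparison with existing methods

Our comparison is theoretical. We first consider structured models. For a compact group $H$ of invertible matrices, let

$$\Phi_H(W)=\int_HhWh^T\,dh,\qquad d_H=\dim\{X\in\mathbb S:hXh^T=X\text{ for all }h\in H\},$$

where $dh$ is the Haar probability measure.

**Theorem 7**

(a) *Under the conditions of Theorem 2, suppose that $h\Sigma_gh^T=\Sigma_g$ for all $g$ and all $h\in H$. Then*
$$EL_S(\widehat\delta_S)\le C_\gamma\Big\{\frac{d_H}{np}+\kappa^2\sqrt{\frac p{nG}}\Big\}.$$

(b) *Under the conditions of Theorem 4, for every compact group $H$ of orthogonal matrices,*
$$EL_F(\widehat\delta_F)\le\frac1{pG}\sum_g\|\Phi_H(\Sigma_g)-\Sigma_g\|_F^2+C\lambda^2\Big(\frac{d_H}{np}+\eta+\eta^2\Big).$$

The estimators are not told $H$, and no separation of eigenvalues is needed. Part (a) covers the following models, where $T$ is invertible, $D_g$ is diagonal and $A_g$ is $k\times k$.

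| Model | $\Sigma_g$ | $d_H$ |
|---|---|---|
| Proportional matrices | $\sigma_g^2TT^T$ | $1$ |
| Common principal components or Cholesky factor | $TD_gT^T$ | $p$ |
| Shared subspace | $T\,\mathrm{diag}(A_g,\sigma_g^2I)\,T^T$ | $k(k+1)/2+1$ |
| Shared Kronecker factor | $T(A_g\otimes I)T^T$ | $k(k+1)/2$ |

The Stein risk of the sample covariance matrices is at least $(p-1)/(2n)$. So if $p/n\to\gamma\in(0,1)$, $\kappa$ is bounded and $d_H=o(p^2)$, the relative improvement in risk tends to 100% whenever $G\to\infty$.

We next show that separate estimation and linear pooling can both fail where the new method is consistent. Let $O$ be a uniformly distributed orthogonal matrix. Independently, let $D_1,\dots,D_G$ be independent diagonal matrices, each listing in random order the eigenvalues of an inverse Wishart matrix with $4p$ degrees of freedom and scale $4pI$. Put $\Sigma_g=OD_gO^T$.

**Theorem 8** *Let $n=2p$, $G\le p/2$ and $p$ be sufficiently large. With expectations also taken over these $\Sigma_g$, and with absolute constants,*

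(a) $EL_F(\widehat\delta_F)\le C/\sqrt G$;

(b) $EL_F(\widehat\Sigma)\ge1/8$ *if each $\widehat\Sigma_g$ is a function of $W_g$ alone;*

(c) $EL_F(\widehat\Sigma)\ge c$ *if each $\widehat\Sigma_g$ is a linear combination of $I,W_1,\dots,W_G$, even with weights that depend on $g$, the data and the true matrices.*

Part (b) covers the nonlinear shrinkage of Ledoit and Wolf (2012). Part (c) covers (1) and the other linear combinations cited in Sect. 1. The proofs are in Sects. 5.7 and 5.8.

## 4 Conclusion

An unbiased risk estimate, averaged over groups, can tune an entire completely positive map. In the proportional regime of Theorem 2, the number of groups required for a given regret does not grow with the dimension. When the groups are small, the statistical threshold separates from the threshold for low-degree estimators.

The results assume normal data and equal sample sizes, and we have not treated the invariant quadratic loss of Hu et al. (2021). The class (2) contains neither nonlinear eigenvalue shrinkage nor group-specific weights, so those methods may do better on other configurations. We do not claim that the exponent $1/6$ in Theorem 5 is sharp. Finally, the convex programs have polynomial size but are large, and a practical implementation remains to be developed.

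## 5 Proofs

We begin with standard facts and four lemmas. Write $nW_g=\sum_{i=1}^nx_{gi}x_{gi}^T$ with independent $x_{gi}\sim N(0,\Sigma_g)$. For $X\in\mathbb S$,

$$\mathrm{Var}\,\mathrm{tr}(XW_g)=2\,\mathrm{tr}(X\Sigma_gX\Sigma_g)/n. \tag{4}$$

Let $W_g'$ and $W_g''$ be the averages of $x_{gi}x_{gi}^T$ over the first $n'=\lfloor n/2\rfloor$ and the last $n''=n-n'$ indices. Both sizes are at least $n/3$.

Let $Z$ be a $k\times l$ standard Gaussian matrix. Its norm exceeds $\sqrt k+\sqrt l+x$ with probability at most $e^{-x^2/2}$. For $k\ge l$, its least singular value is below $\sqrt k-\sqrt l-x$ with at most the same probability (Davidson and Szarek 2001). For $k\ge l\ge2$ and $V=Z^TZ/k$,

$$P\big\{\|V^{-1}\|^{1/2}\ge ekx/(k-l+1)\big\}\le x^{-(k-l+1)} \tag{5}$$

(Halko et al. 2011, Proposition A.3). A $p\times p$ matrix of independent random signs, or its symmetric version, has norm at most $C\sqrt p$ with probability at least $1-2e^{-p}$ (Vershynin 2018, Sect. 4.4). For fixed $d\times d$ matrices $M_j$ and independent standard normal $z_j$,

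$$E\Big\|\sum_jz_jM_j\Big\|^2\le C\log(2d)\max\Big\{\Big\|\sum_jM_jM_j^T\Big\|,\Big\|\sum_jM_j^TM_j\Big\|\Big\} \tag{6}$$

(Tropp 2015, Chap. 4).

The first lemma removes the logarithm in (6) for tensor sums. Its proof follows the moment comparisons of Haagerup and Thorbjørnsen (1999) and Pisier (2000, 2014). Put $\|X\|_{(p)}=(E\|X\|^{2p})^{1/(2p)}$.

**Lemma 1** *Let $A_k$ be finitely many fixed symmetric matrices of size at most $2p$.*

(a) *Let $\Gamma_k$ be independent standard Gaussian matrices, and let $P_k,Q_k$ be fixed, with $P_k\Gamma_kQ_k$ of size $p\times p$. Then*
$$\Big\|\sum_kA_k\otimes P_k\Gamma_kQ_k\Big\|_{(p)}\le C\sqrt p\,\Big(\sum_k\|A_k\|^2\|P_k\|^2\|Q_k\|^2\Big)^{1/2}.$$

(b) *Let $x_k\in\mathbb R^p$ be independent centered normal vectors with covariance matrices at most $I$. Then*
$$\Big\|\sum_kA_k\otimes(x_kx_k^T-Ex_kx_k^T)\Big\|_{(p)}\le C\sqrt p\,\Big\|\sum_kA_k^2\Big\|^{1/2}+Cp\max_k\|A_k\|.$$

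*Proof* By Jensen's inequality, increasing the covariance of a centered Gaussian vector increases the mean of any convex function of it. In (a) we may therefore replace $P_k\Gamma_kQ_k$ by $\|P_k\|\|Q_k\|H_k$, with $H_k$ standard Gaussian of size $p\times p$, and absorb the scalar into $A_k$.

In (b), subtract an independent copy $\tilde x_k\tilde x_k^T$ in place of the mean. We have $x_kx_k^T-\tilde x_k\tilde x_k^T=u_kv_k^T+v_ku_k^T$, where $u_k,v_k=(x_k\pm\tilde x_k)/\sqrt2$ are independent. At the cost of a factor 2, we may replace the centered matrix by $H_k=u_kv_k^T$ with $u_k,v_k$ standard normal.

In both cases let $X=\sum_kA_k\otimes H_k$, $\sigma^2=\|\sum_kA_k^2\|$ and $a=\max_k\|A_k\|>0$. Wick's formula gives

$$E\,\mathrm{tr}(XX^T)^p=\sum_\pi w_\pi\,\mathrm{tr}A_\pi,\qquad A_\pi=\sum A_{k_1}\cdots A_{k_{2p}}.$$

Here $\pi$ runs over partitions of $\{1,\dots,2p\}$ without singletons, and the sum defining $A_\pi$ is over index sequences constant on the blocks of $\pi$. The weights $w_\pi\ge0$ depend neither on the $A_k$ nor on their number.

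To bound $A_\pi$, introduce one auxiliary tensor factor for each block. Associate with position $j$ the matrix $\sum_kA_k\otimes E_{jk}$, where $E_{jk}$ acts only on the factor of the block containing $j$. It acts there as $e_1e_k^T$, $e_ke_k^T$ or $e_ke_1^T$, according as $j$ is first, intermediate or last in its block. These matrices have norms $\sigma$, $a$ and $\sigma$, respectively. Their ordered product is $A_\pi$ tensored with a rank-one projection. With $N=\lceil\sigma^2/a^2\rceil$ it follows that

$$\|A_\pi\|\le\prod_{b\in\pi}\sigma^2a^{|b|-2}\le a^{2p}N^{|\pi|}.$$

Let $Y=a(H_1+\dots+H_N)$, a sum of $N$ independent copies. The same expansion gives $E\,\mathrm{tr}(XX^T)^p\le2p\,E\,\mathrm{tr}(YY^T)^p$, so $\|X\|_{(p)}\le C\|Y\|_{(p)}$. In (a), $\|Y\|_{(p)}\le Ca\sqrt{Np}$. In (b), $Y$ has the law of $a(U^TU)^{1/2}\Gamma$, with independent standard Gaussian matrices $U$ and $\Gamma$ of sizes $N\times p$ and $p\times p$. Hence $\|Y\|_{(p)}\le Ca(\sqrt N+\sqrt p)\sqrt p$. Since $a\sqrt N\le\sqrt2\sigma$, both bounds follow. □

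**Lemma 2** (Maurey and Pisier; see Pisier 1986) *Let $Z,\Gamma$ be independent standard Gaussian vectors. Let $F$ be matrix valued, with $F(Z)$ integrable, and continuously differentiable outside an algebraic set of codimension at least two. Then*
$$E\|F(Z)-EF(Z)\|^2\le(\pi^2/4)\,E\|DF(Z)[\Gamma]\|^2 .$$

*Proof* The arc $Z\sin t+\Gamma\cos t$, $0\le t\le\pi/2$, almost surely avoids the exceptional set. At each $t$, its position and velocity are independent standard Gaussian vectors. Integrate the derivative of $F$ along the arc and apply Jensen's inequality. □

The next lemma uses Maurey's sampling method (Pisier 1981). For linear maps on $(\mathbb S,\|\cdot\|_F)$, write $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm HS}$ for the operator and Hilbert–Schmidt norms.

**Lemma 3** *Let $1/p\le\varepsilon\le1$. Every set of doubly substochastic completely positive maps contains an $\varepsilon$-net in $\|\cdot\|_{\rm op}$ with at most $\exp(Cp^2\log^3p/\varepsilon^2)$ elements.*

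*Proof* The matrix of $\Phi$ is $\sum_aK_a\otimes K_a=E(U\otimes U)$, where $U=\sum_az_aK_a$. We have $E\|U\|_F^2\le p$, and $E\|U\|^2\le C\log p$ by (6). Take independent copies $U_i,V_i$ of $U$. The symmetrization used in Lemma 1(b), followed by (6) conditionally on the $U_i$, gives

$$E\Big\|\frac1m\sum_{i=1}^mU_i\otimes U_i-E(U\otimes U)\Big\|\le\frac2mE\Big\|\sum_{i=1}^mU_i\otimes V_i\Big\|\le\frac{C\log p}{\sqrt m}.$$

Choose $m=\lceil C\log^2p/\varepsilon^2\rceil$. By Markov's inequality, some realization has error at most $\varepsilon/4$ and $\sum_i\|U_i\|_F^2\le3mp$.

On this ball in $\mathbb R^{mp^2}$, the map $(U_i)\mapsto m^{-1}\sum_iU_i\otimes U_i$ is $2\sqrt{3p/m}$-Lipschitz. A Euclidean net therefore covers all the maps $\Phi$ by $(Cp/\varepsilon)^{mp^2}$ balls of radius $\varepsilon/2$. Choose one member of the given set from each ball that meets it. □

**Lemma 4** *Let $n\ge2$ and $\Sigma_g\preceq\lambda I$, with $\lambda\ge1$ known. Let $\mathcal F$ be a set of at most $e^M$ affine maps on $\mathbb S$, where $M\ge1$, and put $\mu=\sqrt{M/(npG)}$. There is a data-dependent $\widetilde\delta\in\mathcal F$ such that, for all $\delta\in\mathcal F$,*
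$$EL_F(\widetilde\delta)\le EL_F(\delta)+C_\lambda\mu\{1+EL_F(\delta)\}.$$

*Proof* Let $[X]$ be obtained by truncating the eigenvalues of $X$ to $[-R,R]$, where $R=1/(12\lambda\mu)$. Define

$$e(\delta)=\frac1{pG}\sum_g\big\{\|\delta(W_g')\|_F^2+\|\delta(W_g'')\|_F^2\big\},$$

$$\widetilde R(\delta)=\frac1{pG}\sum_g\Big\{\|\delta(W_g)\|_F^2-\frac{2n'}n\mathrm{tr}([\delta(W_g')]W_g'')-\frac{2n''}n\mathrm{tr}([\delta(W_g'')]W_g')\Big\}.$$

Put $S(\delta)=\sum_g\mathrm{tr}\{[\delta(W_g')](W_g''-\Sigma_g)\}$. Given the $W_g'$, the variable $\mu nS(\delta)$ has the form $\sum_js_j(z_j^2-1)$, where $|s_j|\le1/4$ and $\sum_js_j^2\le3\lambda^2\mu^2n\sum_g\|\delta(W_g')\|_F^2$. Since $Ee^{s(z^2-1)}\le e^{2s^2}$ for $|s|\le1/4$,

$$E\exp\big[M\{|S(\delta)|/(\mu pG)-6\lambda^2e(\delta)\}\big]\le2 .$$

Summing over $\mathcal F$ and using Jensen's inequality shows that the maximum over $\delta$ of the positive part of the expression in braces has mean at most 3. The same holds with the two halves exchanged.

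Moreover, $|\mathrm{tr}\{(X-[X])\Sigma_g\}|\le\lambda\|X\|_F^2/R$ and $n\delta(W_g)=n'\delta(W_g')+n''\delta(W_g'')$. Consequently, simultaneously for all $\delta\in\mathcal F$,

$$\Big|L_F(\delta)-\widetilde R(\delta)-\frac1{pG}\sum_g\|\Sigma_g\|_F^2\Big|\le C_1\mu\{e(\delta)+Y\},$$

where $EY\le6$ and $C_1$ depends only on $\lambda$. Let $\widetilde\delta$ minimize $\widetilde R+C_1\mu e$. Then $L_F(\widetilde\delta)\le L_F(\delta)+2C_1\mu\{e(\delta)+Y\}$. Finally, $Ee(\delta)\le C_\lambda\{1+EL_F(\delta)\}$, because using one half of the sample preserves the bias and at most triples the variance. □

### 5.1 Proof of Theorem 1

Put $\ell(\delta)=G^{-1}\sum_g\mathrm{tr}\{\Sigma_g^{-1}\delta(W_g)\}$. Then $\widehat R_S-L_S=(\widehat\ell-\ell)/p$, up to a constant not depending on $\delta$.

The density of $W_g$ has logarithmic gradient $(rW^{-1}-n\Sigma_g^{-1})/2$ and vanishes on the boundary of the positive definite cone. The divergence of $\delta$ on $\mathbb S$ is $\frac12\sum_a\{(\mathrm{tr}K_a)^2+\mathrm{tr}(K_a^2)\}$. Integration by parts, which is the Stein–Haff identity (Haff 1979), gives $E\widehat\ell(\delta)=E\ell(\delta)$. This proves (a).

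For $W\succ0$ we have $|\mathrm{tr}(K^2)|\le\|W^{-1/2}KW^{1/2}\|_F^2=\mathrm{tr}(W^{-1}KWK^T)$. Hence

$$\widehat\ell(\delta)\ge\frac{r-1}{nG}\sum_g\mathrm{tr}\{W_g^{-1}\delta(W_g)\}. \tag{7}$$

Thus, for fixed data, $\widehat\ell$ grows at least linearly in $\mathrm{tr}\,\delta(I)=\mathrm{tr}J+\mathrm{tr}B$, while the log determinants grow at most logarithmically. The function $\widehat R_S$ is convex and lower semicontinuous, so it attains its minimum. The same argument applies to $L_S$.

The fitted matrices are positive definite because the minimum is finite, and unique by strict convexity of $-\log\det$. Replacing $(W_g,K_a,B)$ by $(TW_gT^T,TK_aT^{-1},TBT^T)$ changes $\widehat R_S$ by a constant. This gives equivariance. □

### 5.2 Proof of Theorem 2

By equivariance we may take $\Sigma_0=I$. Write $W_g=\Sigma_g^{1/2}V_g\Sigma_g^{1/2}$ with $V_g=Z_g^TZ_g/n$, where $Z_g$ is standard Gaussian. Put

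$$\kappa_g=b_g/a_g,\qquad\xi_g=\max(1,\|V_g\|)\max(1,\|V_g^{-1}\|).$$

Since $n-p+1\ge9$, (5) gives $E\|V_g^{-1}\|^4\le C_\gamma$. By Hölder's inequality, $E\xi_g^3\le C_\gamma$.

Let $\widetilde W_g=\mathrm{diag}(W_g,1)$. Every rule can be written as $\delta(W_g)=\sum_a\widetilde K_a\widetilde W_g\widetilde K_a^T$, with $p\times(p+1)$ matrices satisfying $\sum_a\|\widetilde K_a\|_F^2=\mathrm{tr}\,\delta(I)$. Define

$$F=\frac1G\sum_g\widetilde W_g\otimes\Big(\frac rnW_g^{-1}-\Sigma_g^{-1}\Big),\qquad\varepsilon=\|F-EF\|.$$

The difference $\widehat\ell(\delta)-\ell(\delta)$ equals $\sum_a\mathrm{vec}(\widetilde K_a)^TF\,\mathrm{vec}(\widetilde K_a)$ plus a nonrandom term, and it has mean zero. Therefore

$$|\widehat\ell(\delta)-\ell(\delta)|\le\varepsilon\,\mathrm{tr}\,\delta(I)\qquad\text{for all }\delta\in\mathcal C. \tag{8}$$

We bound $\varepsilon$ by Lemma 2, which applies because the rank-deficient matrices $Z_g$ have codimension $n-p+1$. In the direction $\Gamma_g$, the derivatives of $W_g$ and $W_g^{-1}$ are

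$$\frac1n\Sigma_g^{1/2}(Z_g^T\Gamma_g+\Gamma_g^TZ_g)\Sigma_g^{1/2},\qquad-\frac1n\Sigma_g^{-1/2}V_g^{-1}(Z_g^T\Gamma_g+\Gamma_g^TZ_g)V_g^{-1}\Sigma_g^{-1/2}.$$

Up to transposition, padding by zeros and exchange of tensor factors, $DF[\Gamma]$ is thus a sum of four matrices $G^{-1}\sum_gA_g\otimes P_g\Gamma_gQ_g$. We have

$$\|\widetilde W_g\|\le b_g\max(1,\|V_g\|),\qquad\Big\|\frac rnW_g^{-1}-\Sigma_g^{-1}\Big\|\le\frac{\max(1,\|V_g^{-1}\|)}{a_g},$$

together with $\|Z_g\|^2=n\|V_g\|$ and $\|V_g^{-1}Z_g^T\|^2=n\|V_g^{-1}\|$. In all four sums, therefore, $\|A_g\|\|P_g\|\|Q_g\|\le\kappa_g\xi_g^{3/2}/\sqrt n$. Lemma 1(a), applied conditionally on the $Z_g$, yields

$$E\varepsilon^2\le\frac{Cp}{nG^2}\sum_g\kappa_g^2E\xi_g^3\le C_\gamma\frac{\kappa^2p}{nG}. \tag{9}$$

It remains to control the size of the minimizers. Let $\delta^*$ minimize $L_S$. Since $\mathcal C$ is a cone, optimality under scaling gives $\widehat\ell(\widehat\delta_S)=\ell(\delta^*)=p$. Bounding each matrix below by its least eigenvalue shows that

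$$\min\big[\mathrm{tr}\{W_g^{-1}\delta(W_g)\},\ \mathrm{tr}\{\Sigma_g^{-1}\delta(W_g)\}\big]\ge\frac{\mathrm{tr}\,\delta(I)}{\kappa_g\xi_g}.$$

Also $(r-1)/n\ge3(1-\gamma)/4$. By (7) and the inequality between harmonic and arithmetic means,

$$\mathrm{tr}\,\widehat\delta_S(I)+\mathrm{tr}\,\delta^*(I)\le\frac{C_\gamma p}G\sum_g\kappa_g\xi_g .$$

Now $\widehat R_S(\widehat\delta_S)\le\widehat R_S(\delta^*)$ and (8) give $L_S(\widehat\delta_S)-L_S(\delta^*)\le C_\gamma\varepsilon G^{-1}\sum_g\kappa_g\xi_g$. The theorem follows from (9) and the Cauchy–Schwarz inequality. □

### 5.3 Proof of Theorem 3

We construct a prior whose Bayes rule lies in $\mathcal C$, and then improve that rule using the true matrices. The improvement reads the identity of a group from one diagonal block and uses it to correct the other block.

We may assume $\kappa\le4$. Constants may depend on $\kappa$. Put $s=\sqrt{p/n}$ and $q=\lfloor p/2\rfloor$. In both parts, $n,G\le p^4$.

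*The prior.* For a large fixed integer $M$, let $\Sigma_g^{-1}=\mathrm{diag}(\Lambda_g,\Xi_g)$, with all blocks independent and

$$Mp\,\Lambda_g\sim W_q(Mp,I),\qquad Mn\,\Xi_g\sim W_{p-q}(Mn,I).$$

Denote the diagonal blocks of $W$ by $W^{(1)}$ and $W^{(2)}$. By conjugacy, $E(\Sigma_g^{-1}\mid\text{data})=\delta_0(W_g)^{-1}$, where

$$\delta_0(W)=\mathrm{diag}\Big(\frac{nW^{(1)}+MpI}{n+Mp},\ \frac{W^{(2)}+MI}{M+1}\Big).$$

Put $A_h=I-\Lambda_h$ and $Y_h=(I-\Xi_h)/s$, and define

$$\Psi(X)=\frac1q\Big\{\sum_h\mathrm{tr}(A_hX)Y_h+b\,\mathrm{tr}(X)I\Big\},$$

with $b=C_1\sqrt G$ in part (a) and $b=C_1$ in part (b). Let $\mathcal E$ be the event that all eigenvalues of all $\Sigma_g$ lie in $[\kappa^{-1/2},\kappa^{1/2}]$, and that $\Psi$ is completely positive in part (a), or positive in part (b). On $\mathcal E$ the tuple belongs to $\mathcal P(\kappa)$.

We claim that $P(\mathcal E^c)\le CGe^{-p}$ for large $M$ and $C_1$. The eigenvalue condition follows from the Gaussian singular value bounds, and it implies $\|A_h\|\le1$.

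In part (a), the Choi matrix of $\Psi$ is $(\sum_hA_h\otimes Y_h+bI)/q$. Given $\Lambda_1,\dots,\Lambda_G$ with all $\|A_h\|\le1$, Lemma 1(b) gives $\|\sum_hA_h\otimes Y_h\|_{(p)}\le C\sqrt G$. Markov's inequality proves the claim.

In part (b), it suffices that $|\sum_h(u^TA_hu)(v^TY_hv)|\le b$ for all unit vectors $u,v$. For fixed unit vectors $w\in\mathbb R^G$, $u$ and $v$, Bernstein's inequality bounds $|\sum_hw_hu^TA_hu|$ and $|\sum_hw_hv^TY_hv|$ by a constant, except with probability $4e^{-10p}$. Since $G\le p$, a union bound over $1/4$-nets makes these bounds uniform, except with probability $Ce^{-p}$. The Cauchy–Schwarz inequality then proves the claim.

Below, each integrand from which we remove the indicator $1_{\mathcal E}$ has a second moment bounded by a power of $p$. Removal therefore changes its mean by at most $\tau=p^Ce^{-p/2}$.

*No estimator improves appreciably on $\delta_0$.* The minimizer of $E\{1_{\mathcal E}L_S(\widehat\Sigma)\}$ is $\Sigma_g^\circ=E(\Sigma_g^{-1}\mid\text{data},\mathcal E)^{-1}$, whose norm is at most 2. By convexity,

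$$L_S(\Sigma^\circ)-L_S(\delta_0)\ge\frac1{pG}\sum_g\mathrm{tr}\big[\{\Sigma_g^\circ-\delta_0(W_g)\}\{\Sigma_g^{-1}-\delta_0(W_g)^{-1}\}\big].$$

The right side has mean zero. Hence every estimator satisfies

$$E\big[1_{\mathcal E}\{L_S(\widehat\Sigma)-L_S(\delta_0)\}\big]\ge-\tau. \tag{10}$$

*The oracle does improve on $\delta_0$.* Let $\mu=E\,\mathrm{tr}W_g^{(1)}/q=Mp/(Mp-q-1)$, so that $1+1/(2M)\le\mu\le2$. For $0<t\le1/(8b)$, set

$$\delta_\Sigma(W)=\delta_0(W)+\mathrm{diag}\big(0,\ t\{\Psi(W^{(1)})-b\mu I\}\big).$$

On $\mathcal E$, this rule belongs to $\mathcal C$ in part (a) and to $\mathcal C_+$ in part (b). Its second block, like that of $\delta_0$, is then at least $I/4$. The correction for group $g$ is

$$\Delta_g=t\Big\{\sum_h\frac{\mathrm{tr}(A_hW_g^{(1)})}qY_h+b\Big(\frac{\mathrm{tr}W_g^{(1)}}q-\mu\Big)I\Big\}.$$

With $R_g=\Xi_g-E(\Xi_g\mid\text{data})$, Taylor's formula gives, on $\mathcal E$,

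$$L_S(\delta_\Sigma)-L_S(\delta_0)\le\frac1{pG}\sum_g\big\{\mathrm{tr}(\Delta_gR_g)+8\|\Delta_g\|_F^2\big\}. \tag{11}$$

The matrix $R_g$ is centered and is independent of every ingredient of $\Delta_g$ except $Y_g$. Since $E\,\mathrm{tr}(A_gW_g^{(1)})/q=\mu-1$,

$$E\,\mathrm{tr}(\Delta_gR_g)=t(\mu-1)E\,\mathrm{tr}(Y_gR_g)=-\frac{t(\mu-1)}sE\|R_g\|_F^2\le-ctsp .$$

The last step uses the variance of the Wishart posterior and Jensen's inequality:

$$E\|R_g\|_F^2\ge(M+1)n\,E\big\{\mathrm{tr}(MnI+nW_g^{(2)})^{-1}\big\}^2\ge cp^2/n .$$

The $G+1$ terms of $\Delta_g$ are orthogonal in mean square, and $E\|Y_h\|_F^2\le p$. The coefficient of $Y_g$ has bounded second moment. By (4), the coefficient of $Y_h$ for $h\ne g$ has second moment at most $C/p^2$. Also $\mathrm{Var}(\mathrm{tr}W_g^{(1)})\le C$, by (4) and by Lemma 2 applied to $\mathrm{tr}\Lambda_g^{-1}$. Thus $E\|\Delta_g\|_F^2\le Ct^2p(1+G/p^2)$. Combining these bounds with (10) and (11),

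$$E\big[1_{\mathcal E}\{L_S(\widehat\Sigma)-L_S(\delta_\Sigma)\}\big]\ge cts-Ct^2(1+G/p^2)-2\tau .$$

Take $t=c_1\min(s,G^{-1/2})$ in part (a) and $t=c_1s$ in part (b). The conditions on $G$ give $t(1+G/p^2)\le2c_1s$. For small $c_1$ and large $p$, the right side is at least a positive constant times $ts$. The worst-case regret is at least this average, which proves both parts. □

### 5.4 Proof of Theorem 4

By scaling, take $\lambda=1$. The minimizers $\widehat\delta_F$ of $\widehat R_F$ and $\delta^*$ of $L_F$ exist, because $\mathrm{tr}J\le p$ and both criteria are coercive in $B$.

Fix $K$, and let $f_1(W)=\mathrm{tr}(KWK^TW)$, $f_2(W)=(\mathrm{tr}KW)^2$ and $f_3(W)=\mathrm{tr}(KWKW)$. The second moments of the Wishart distribution give $Ef_i(W_g)=f_i(\Sigma_g)+n^{-1}\sum_{j\ne i}f_j(\Sigma_g)$. It follows that $Eu(\Phi,W_g)=\mathrm{tr}\{\Phi(\Sigma_g)\Sigma_g\}$. The statistic $W_g$ is complete and sufficient, also when $n<p$. Therefore $u(\Phi,W_g)=E[\mathrm{tr}\{\Phi(W_g')W_g''\}\mid W_g]$, and similarly $W_g=E(W_g'\mid W_g)$.

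Let $\overline\Sigma=G^{-1}\sum_g\Sigma_g$. By (3), up to a constant not depending on $\delta$,

$$L_F(\delta)-\widehat R_F(\delta)=\frac2p\big[\mathrm{tr}(J\Delta)+\mathrm{tr}\{B(\overline W-\overline\Sigma)\}\big],\qquad\Delta=\frac1G\sum_gE\{W_g'\otimes(W_g''-\Sigma_g)\mid W_g\}.$$

Optimality of $\widehat\delta_F=\widehat\Phi+\widehat B$ under scaling of $\widehat B$ gives $\mathrm{tr}[\widehat B\{\widehat\Phi(\overline W)+\widehat B-\overline W\}]=0$. As $\mathrm{tr}\{\widehat B\widehat\Phi(\overline W)\}\ge0$, we obtain $\|\widehat B\|_F\le\|\overline W\|_F$. Likewise $\|B^*\|_F\le\|\overline\Sigma\|_F$. Hence

$$L_F(\widehat\delta_F)-L_F(\delta^*)\le4\|\Delta\|+\frac2p\big(\|\overline W\|_F+\|\overline\Sigma\|_F\big)\|\overline W-\overline\Sigma\|_F .$$

By (4), $E\|\overline W-\overline\Sigma\|_F^2\le2p\eta^2$, so the last term has mean at most $C(\eta+\eta^2)$. Jensen's inequality and Lemma 1(b), applied conditionally on the $W_g'$, give

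$$E\|\Delta\|\le\frac CG\Big\{\sqrt{\frac pn}\,E\Big\|\sum_g(W_g')^2\Big\|^{1/2}+\frac pnE\max_g\|W_g'\|\Big\}.$$

Put $\omega=1+p/n$, so that $\eta^2=p\omega/(nG)$. The Gaussian norm bound gives $\|W_g'\|\le C(\omega+\zeta_g)$, with $\zeta_g\ge0$ and $E\zeta_g^2\le C$. It also gives $E\|\sum_gW_g'\|\le C(G+p/n)$. Since $(W_g')^2\preceq C\omega W_g'+C\zeta_g(\omega+\zeta_g)I$, we get

$$E\Big\|\sum_g(W_g')^2\Big\|\le C\omega(G+p/n),\qquad E\max_g\|W_g'\|\le C(\omega+\sqrt G).$$

Substitution yields $E\|\Delta\|\le C(\eta+\eta^2)$. □

### 5.5 Proof of Theorem 5

(a) Constants may depend on $\lambda$. Put $\varepsilon=\{p\log^3p/(nG)\}^{1/3}$. We must attain regret $C\sqrt\varepsilon$. If $\varepsilon>1$, the estimator $I$ suffices. If $\varepsilon<1/p$, then $\eta\le C\{p/(nG)\}^{1/3}$ and Theorem 4 suffices. So assume $1/p\le\varepsilon\le1$.

For any affine map $\delta=\Phi+B$, (4) gives $EL_F(\delta)=\beta(\delta)^2+\nu(\Phi)^2$, where

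$$\beta(\delta)^2=\frac1{pG}\sum_g\|\delta(\Sigma_g)-\Sigma_g\|_F^2,\qquad\nu(\Phi)^2=\frac{\|\Phi\mathcal K^{1/2}\|_{\rm HS}^2}{np},\qquad\mathcal K(X)=\frac2G\sum_g\Sigma_gX\Sigma_g .$$

The eigenvalues of $\mathcal K$ lie in $[2,2\lambda^2]$. The zero rule has risk at most $\lambda^2$, so we need only compete with rules $\delta\in\mathcal C_0$ whose risk is at most $\lambda^2$. All of them satisfy

$$\|\Phi\|_{\rm HS}^2\le\lambda^2np,\qquad\|B\|_F\le2\lambda\sqrt p. \tag{12}$$

The set of rules in $\mathcal C_0$ satisfying (12) does not depend on the $\Sigma_g$. By Lemma 3 and a Euclidean net for $B$, it contains a net of size at most $e^M$, with $M=Cp^2\log^3p/\varepsilon^2$. Each such rule has a neighbor $\Phi'+B'$ in the net with $\|\Phi-\Phi'\|_{\rm op}\le\varepsilon$ and $\|B-B'\|_F\le\varepsilon\sqrt p$.

Closeness in operator norm does not control the variance when $n\ll p$, so we modify the net. Let $\Pi$ project onto the left singular vectors of $\Phi'$ whose singular values exceed $\sqrt\varepsilon$, and put $\delta'=\Pi\Phi'+B'$. Since $\|\Pi\Phi'-\Phi\|_{\rm op}\le2\sqrt\varepsilon$, we have $\beta(\delta')\le\beta(\delta)+C\sqrt\varepsilon$. By (12), the rank of $\Pi$ is at most $\lambda^2np/\varepsilon$. Therefore

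$$\nu(\Pi\Phi')\le\nu(\Pi\Phi)+\nu\big(\Pi(\Phi'-\Phi)\big)\le\nu(\Phi)+C\varepsilon\sqrt{\frac{\mathrm{rank}\,\Pi}{np}}\le\nu(\Phi)+C\sqrt\varepsilon .$$

Thus $EL_F(\delta')\le EL_F(\delta)+C\sqrt\varepsilon$. Apply Lemma 4 to the set of all the maps $\delta'$. Here $\mu\le C\sqrt\varepsilon$, which proves (a).

(b) Take all $\Sigma_g$ equal to one matrix $\Sigma$. The rule $\Phi=0$, $B=\Sigma$ has zero risk. By convexity, $L_F(\widehat\Sigma)\ge\|G^{-1}\sum_g\widehat\Sigma_g-\Sigma\|_F^2/p$.

A Gilbert–Varshamov packing of the symmetric sign matrices of norm at most $C\sqrt p$ gives, after scaling, $e^{cp^2}$ matrices $X$ with $\|X\|\le1$ and pairwise squared Frobenius distances at least $cp$. Let $\Sigma=2I+tX$ with $0<t\le1$. Since $nG\le p$, the Kullback–Leibler divergences between the resulting data distributions are at most $Ct^2p^2$. Fano's inequality, with $t$ a small constant, proves (b). □

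### 5.6 Proof of Theorem 6

Let $v_1,\dots,v_p$ be independent and uniform on $\{\pm p^{-1/2}\}^p$, and let $s_{gj}$ be independent random signs. Choose an absolute constant $\theta\in(0,1]$ such that $\mathcal E=\{\|\sum_jv_jv_j^T\|\le1/\theta\}$ has probability at least $1-2e^{-p}$. We use the prior

$$\Sigma_g=2I+X_g,\qquad X_g=1_{\mathcal E}\,\theta\sum_{j=1}^ps_{gj}v_jv_j^T .$$

Since $\|X_g\|\le1$, it is supported on $\mathcal Q(3)$.

*The oracle.* Off $\mathcal E$, use $\delta=2I$, which has zero loss. On $\mathcal E$, use

$$\delta(W)=2I+a\sum_j\{v_j^T(W-2I)v_j\}v_jv_j^T,\qquad a=\theta^3/10 .$$

This rule belongs to $\mathcal C_0$, with $K_j=\sqrt a\,v_jv_j^T$ and $B=2I-2a\sum_jv_jv_j^T$.

Given the parameters, $y_j=v_j^T(W_g-2I)v_j$ has mean $v_j^TX_gv_j$ and second moment at most 10. On $\mathcal E$, the average of $(v_j^TX_gv_j)^2$ over the signs is at least $\theta^2$. The Gram matrix of the $v_jv_j^T$ is the entrywise square of the correlation matrix $(v_j^Tv_k)$, so its norm is at most $1/\theta$. Thus $\|\sum_jy_jv_jv_j^T\|_F^2\le\sum_jy_j^2/\theta$. Expanding the loss gives

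$$E\|\delta(W_g)-\Sigma_g\|_F^2\le E\|X_g\|_F^2-P(\mathcal E)\,p\Big(2a\theta^2-\frac{10a^2}\theta\Big)\le E\|X_g\|_F^2-\frac{\theta^5p}{20}. \tag{13}$$

*Polynomial estimators.* We will show that every estimator in the theorem satisfies

$$E\|\widehat\Sigma_g-\Sigma_g\|_F^2\ge E\|X_g\|_F^2-Cn. \tag{14}$$

The hypothesis implies $n/p\le\sqrt c$. For small $c$, (13) and (14) then give an average regret of at least $c$, as required.

For a polynomial in a vector $t$, put $\|\sum_\alpha c_\alpha t^\alpha\|_*^2=\sum_\alpha\alpha!\,c_\alpha^2$. For matrix-valued polynomials, sum this over the entries. Homogeneous polynomials of degrees $k$ and $l$, at least one of them scalar, satisfy

$$\|f_1f_2\|_*^2\le\binom{k+l}k\|f_1\|_*^2\|f_2\|_*^2, \tag{15}$$

because symmetrization of tensors is an orthogonal projection.

We use Theorem 2.2 of Schramm and Wein (2022), written in terms of generating functions. Suppose that one observes $y+z$, where $z$ is standard normal and independent of $y$ and of a scalar target $x$. Then every polynomial $f$ of degree at most $d$ satisfies

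$$E\{f(y+z)-x\}^2\ge Ex^2-\|T_{\le d}\|_*^2,\qquad T(t)=\frac{E(xe^{\langle t,y\rangle})}{Ee^{\langle t,y\rangle}},$$

where $T_{\le d}$ is the part of this formal power series of degree at most $d$.

In our model $x_{hi}=y_{hi}+z_{hi}$, with $y_{hi}\sim N(0,I+X_h)$ given the parameters, and $d=2D$. Applying the bound to each entry of $X_g$, it remains to prove $\|T_{\le d}\|_*^2\le Cn$ for

$$T=\frac{E(X_ge^Q)}{Ee^Q},\qquad Q=\frac12\sum_{h,i}t_{hi}^TX_ht_{hi}.$$

Let $\widetilde T$ be the same series with $1_{\mathcal E}$ omitted from every $X_h$. The part of $T$ of degree $2m$ is $\mathrm{cum}(X_g,Q,\dots,Q)/m!$, a joint cumulant with $m$ copies of $Q$. The entries of the $X_h$ are bounded by one, with or without the indicator. Omitting it therefore changes each mixed moment of these entries by at most $2e^{-p}$, and each of their joint cumulants of order at most $D+1$ by at most $2(D+1)^{D+1}e^{-p}$.

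Now $Q$ is a sum of $Gp^2$ entries, each multiplied by a quadratic polynomial of norm at most $\sqrt n$. Using (15), $G,n\le p^2$ and $D\le p^{1/3}$, we obtain

$$\|(T-\widetilde T)_{\le d}\|_*\le p^{CD}e^{-p}\le C. \tag{16}$$

Without the indicator, the $p$ components of the prior are independent. Hence $\widetilde T=pN/Z$, where, for one component $(v,s_1,\dots,s_G)$,

$$Z=Ee^{Q_1},\qquad N=E(\theta s_gvv^Te^{Q_1}),\qquad Q_1=\frac\theta2\sum_{h,i}s_h(v^Tt_{hi})^2 .$$

By symmetry of the signs, $Z$ has homogeneous parts only in degrees $4k$, and $N$ only in degrees $4k+2$.

Take an independent copy $(v',s')$ and put $\rho=v^Tv'$. The inner product of $(v^Tt)^{2m}$ and $(v'^Tt)^{2m}$ associated with $\|\cdot\|_*$ is $(2m)!\rho^{2m}$. It follows that the inner product of the parts of degree $2m$ of $e^{Q_1}$ and $e^{Q_1'}$ is the coefficient of $w^m$ in

$$\prod_h(1-w\theta^2s_hs_h'\rho^2)^{-n/2}.$$

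The $j$th coefficient of $(1-x)^{-n/2}$ is at most $n^j$, and that of $(1-x)^{-G}$ is at most $G^j$. For $Z$, averaging over the signs retains the even powers in every factor. For $N$, there is an extra factor $\theta^2s_gs_g'\rho^2$, so the odd powers are retained in factor $g$. Using $E\rho^{2m}\le(m/p)^m$, we get

$$\|Z_{4k}\|_*^2\le(n^2G)^kE\rho^{4k}\le\Big(\frac{2kn\sqrt G}p\Big)^{2k},$$

$$\|N_{4k+2}\|_*^2\le n(n^2G)^kE\rho^{4k+4}\le n(n^2G)^k\Big(\frac{2k+2}p\Big)^{2k+2}.$$

Let $\zeta=d^3n\sqrt G/p$, which is at most $1/4$ for small $c$. Within total degree $d$, (15) shows that multiplication by $Z_{4k}$ multiplies the norm of a homogeneous polynomial by at most $\zeta^k$. Also $\|N_{4k+2}\|_*\le(2k+2)\zeta^k\sqrt n/p$ for $4k+2\le d$. Expanding $1/Z=\sum_{l\ge0}(1-Z)^l$ gives

$$\|\widetilde T_{\le d}\|_*\le\sqrt n\,\sum_{k\ge0}(2k+2)\zeta^k\,\sum_{l\ge0}\Big(\frac\zeta{1-\zeta}\Big)^l\le C\sqrt n .$$

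Together with (16), this proves (14). □

### 5.7 Proof of Theorem 7

The map $\Phi_H$ belongs to $\mathcal C$, and to $\mathcal C_0$ when $H$ is orthogonal. In the latter case it is an orthogonal projection of rank $d_H$ on $\mathbb S$. By (4), its variance is at most $2\lambda^2d_H/n$ in each group. Theorem 4 gives (b).

For (a), fix $g$. Conjugation by $\Sigma_g^{-1/2}$ makes $H$ orthogonal, and reduces the loss of $\Phi_H$ in group $g$ to the case $\Sigma_g=I$. In that case $\Phi_H(W_g)\succeq\|W_g^{-1}\|^{-1}I$. Since $x-1-\log x\le(x-1)^2/x$, the unnormalized loss is at most $\|W_g^{-1}\|\,\|\Phi_H(W_g-I)\|_F^2$.

The second factor is a nonnegative polynomial of degree four in Gaussian variables, with mean $2d_H/n$. By the equivalence of moments of such polynomials, its $L^2$ norm is at most $Cd_H/n$. The Cauchy–Schwarz inequality and (5) give $EL_S(\Phi_H)\le C_\gamma d_H/(np)$. Now apply Theorem 2. □

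### 5.8 Proof of Theorem 8

(a) Apply Theorem 7(b) with $H=\{O\,\mathrm{diag}(\pm1,\dots,\pm1)O^T\}$, $d_H=p$ and $\lambda=\max_g\|\Sigma_g\|$. By (5), $E\lambda^2\le(G\,E\|\Sigma_1\|^p)^{2/p}\le C$.

(b) An inverse Wishart matrix with $m>p+3$ degrees of freedom and scale $(\psi_{ij})$ has entry variances at least $\psi_{ii}\psi_{jj}/(m-p)^3$, by the moment formulas of von Rosen (1988). Each $\Sigma_g$ is marginally inverse Wishart. Given $W_g$, it has $6p$ degrees of freedom and scale $4pI+nW_g$. The Bayes risk based on $W_g$ alone is therefore at least $16/125>1/8$.

(c) Fix $g$, and let $\Pi$ project $\mathbb S$ onto the orthogonal complement of $\mathrm{span}\{I,W_h:h\ne g\}$. Put $u=\Pi\Sigma_g$ and $v=\Pi(W_g-\Sigma_g)$, and let $v_\perp$ be the component of $v$ orthogonal to $u$. The squared distance from $\Sigma_g$ to $\mathrm{span}\{I,W_1,\dots,W_G\}$ is

$$\min_\alpha\|u-\alpha(u+v)\|_F^2=\frac A{\|u+v\|_F^2},\qquad A=\|u\|_F^2\|v_\perp\|_F^2 .$$

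Condition on $O$ and the other groups. By exchangeability of the entries of $D_g$, the traceless part of $\Sigma_g$ is centered and isotropic on a space of dimension $p-1$. Its expected squared norm is at least $cp$, by the variance bound in (b) applied to the off-diagonal entries under the prior. As $\Pi$ removes at most $G\le p/2$ dimensions, $E\|u\|_F^2\ge cp$.

Given also $\Sigma_g$, the matrix $v_\perp$ is the projection of $W_g-\Sigma_g$ onto a fixed space of dimension at least $p(p+1)/2-G-1$. By (4), its expected squared norm is at least $cp\,\lambda_{\min}(\Sigma_g)^2$. Moreover, $\lambda_{\min}(\Sigma_g)\ge1/4$ except with probability $e^{-p/2}$, and $E\|u\|_F^4\le Cp^2$. Hence $EA\ge cp^2$ for large $p$. Since $E(A\|u+v\|_F^2)\le Cp^3$, the Cauchy–Schwarz inequality gives

$$E\frac A{\|u+v\|_F^2}\ge\frac{(EA)^2}{E(A\|u+v\|_F^2)}\ge cp .$$

Dividing by $p$ and averaging over $g$ proves (c). □
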